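\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,listings}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Vol}{\operatorname{vol}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Aon}{\mathsf{A}_{\mathrm{on}}}
\newcommand{\Aoff}{\mathsf{A}_{\mathrm{off}}}
\newcommand{\con}{c_{\mathrm{on}}}
\newcommand{\coff}{c_{\mathrm{off}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Insert}{\mathsf{Insert}}
\newcommand{\Repack}{\mathsf{Repack}}
\newcommand{\Promote}{\mathsf{Promote}}

\title{Trading Amortized Migration for Competitiveness\\ in Dynamic Packing Problems}
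\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berndt, Dreismann, Grage, Jansen and Knof combine an offline
$\gamma$-approximation with an online algorithm that extends any solution at a
price of $\beta\ge\gamma$ per unit of volume. For packing problems whose optimum
is at least the total volume, they obtain a dynamic algorithm with amortized
migration factor $\mu\ge3$ and asymptotic competitive ratio
$\gamma+O(\gamma\beta/\mu)$. We improve this trade-off. The same ingredients give
ratio $\gamma+\beta/\mu$. Suppose in addition that solutions can be stacked, as in
Bin Packing, Strip Packing and Vector Packing. Then, for all integers $k,\mu\ge1$
and $0<\epsilon\le1$, they give ratio $(1+\epsilon)k\gamma$ with migration factor
$O(k(\beta/\gamma)^{1/k}/\epsilon)$, and ratio
$(\mu+3)\gamma(\beta/\gamma)^{1/(\mu+1)}$ with migration factor $\mu$. Lower bounds
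for $d$-dimensional Vector Packing show that both exponents of $\beta$ are optimal
for fixed $k$ and $\mu$. For this problem we also attain ratio $1+\ln d+\epsilon$,
in polynomial time for fixed $d\ge2$ and $\epsilon$, with amortized migration factor
$O(\log^2 d/\epsilon)$ instead of $O(d\log d/\epsilon)$.
\end{abstract}

\section{Introduction}

When the items of a packing problem come and go, a packing stays good only if
some items are moved from time to time. The \emph{amortized migration factor}
measures this effort: it is the volume moved per unit of volume that has arrived
or departed. We ask which competitive ratio a given migration factor can buy.

Berndt, Dreismann, Grage, Jansen and Knof~\cite{BDGJK} gave an answer that applies
to many problems at once. They place new items with an online algorithm that pays
at most $\beta$ per unit of volume, and they periodically repack everything with
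an offline $\gamma$-approximation. For migration factor $\mu\ge3$, the proof of
their main theorem~\cite[Theorem~7]{BDGJK} yields the asymptotic ratio
\begin{equation}\label{eq:old}
  \gamma+\frac{2(\gamma+1)\beta}{\mu-1}.
\end{equation}
If $\beta$ and $\gamma$ are regarded as constants, this is ratio $\gamma+\epsilon$
with migration factor $O(1/\epsilon)$. In multidimensional problems, however,
$\beta$ is large. It is $2d$ for vectors and about $2^d$ for hypercubes. For such
problems, \eqref{eq:old} makes the product of ratio and migration factor at least
linear in $\beta$.

In this paper we show that this product can be as small as
$O(\gamma\log^2\beta)$. We keep several offline solutions at the same time and
sort them by their cost per unit of volume. Wasteful parts contain little volume
and are repacked often, while well-filled parts are repacked rarely. We also show
that the exponents in the resulting trade-off cannot be improved.

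\subsection{Related Works}

Migration factors go back to Sanders, Sivadasan and Skutella~\cite{SSS}. Apart
from~\cite{BDGJK}, the following lines of work are closest to ours.
\begin{itemize}
\item For Bin Packing, ratio $1+\epsilon$ with bounded migration was obtained by
Epstein and Levin~\cite{EL} and, with departures, by Berndt, Jansen and
Klein~\cite{BJK}. Feldkord et al.~\cite{F} showed that the optimal amortized
factor is $\Theta(1/\epsilon)$. Their periodic repacking is the origin of the
framework of~\cite{BDGJK}.

\item For $d$-dimensional Vector Packing with fixed $d$, Chekuri and
Khanna~\cite{CK} gave an $O(\log d)$-approximation. Bansal, Caprara and
Sviridenko~\cite{BCS} reached ratio $1+\ln d+\epsilon$. Kulik, Mnich and
Shachnai~\cite{KMS} lowered this by a term that vanishes as $d$ grows. They also
found a flaw in the analysis in~\cite{BEK} behind the ratio
$\ln(d+1)+0.807+\epsilon$ quoted in~\cite{BDGJK}. Without migration, online
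algorithms have ratio nearly linear in $d$~\cite{ACKS}, even
asymptotically~\cite{BC}. Our encoding of graphs by many copies of vectors follows
\cite{CK,ACKS,BC}.

\item Hierarchies of static solutions go back to Bentley and Saxe~\cite{BS}. Barba
et al.~\cite{Barba} used them to color dynamic $n$-vertex graphs, given a coloring
oracle, with ratio $O(k)$ and $O(kn^{1/k})$ recolorings per update, or vice versa.
Our two repacking rules are modeled on their two algorithms. Their levels are
defined by cardinality, and their ratio refers to the largest chromatic number
during the updates. We need bounds that do not depend on the number of items and
that refer to the current optimum, which can collapse when very little volume
departs. They also prove that ratio $r$ requires $\Omega(n^{1/(r(2r-1))})$
recolorings, by repeatedly relinking trees. Theorem~\ref{thm:lb-ratio} uses
relinking as well. Theorem~\ref{thm:lb-mig} applies the hidden colors of
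Halld\'orsson and Szegedy~\cite{HS} on several time scales at once.

\item The greedy algorithm for Set Cover was made dynamic by Gupta et
al.~\cite{GKKP}, and with ratio $(1+\epsilon)\ln n$ by Solomon and
Uzrad~\cite{SU}. In Section~\ref{sec:greedy} we combine partial resets of a greedy
solution, as in~\cite{SU}, with the weight functions and the exponential potential
of~\cite{BCS}.
\end{itemize}

\subsection{Our Results}

All our ratios are asymptotic and all migration factors are amortized. Our main
result is Theorem~\ref{thm:main}. Under the hypotheses of~\cite{BDGJK}, it replaces
\eqref{eq:old} by $\gamma+\beta/\mu$. Its other two parts assume that one solution
can be put on top of another, which holds for every problem treated
in~\cite{BDGJK}. They give ratio $(1+\epsilon)k\gamma$ with migration factor
$O(k(\beta/\gamma)^{1/k}/\epsilon)$, and ratio
$(\mu+3)\gamma(\beta/\gamma)^{1/(\mu+1)}$ with any integer migration factor
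$\mu\ge1$. Thus migration factor $1$ already gives ratio $4\sqrt{\beta\gamma}$. For
$\beta\ge2$, migration factor $O(\log\beta)$ gives ratio $O(\gamma\log\beta)$,
for which \eqref{eq:old} requires $\mu=\Omega(\beta/\log\beta)$.

For Vector Packing we prove matching lower bounds, which also hold for randomized
algorithms. If running time is unrestricted, the optimal migration factor is
$\Theta(d/\epsilon)$ for ratio $1+\epsilon$ with $\epsilon\le1/100$, and
$\Theta(d^{1/\lfloor r\rfloor})$ for every fixed non-integer ratio $r>1$. For every
fixed migration factor $\mu>0$, the optimal ratio is
$d^{1/(\lfloor\mu\rfloor+1)}$ up to polylogarithmic factors. These bounds concern
the case $\gamma=1$ of the framework. We do not claim that the dependence on
$\gamma$ is optimal.

In general, the factor $k$ in the ratio is therefore unavoidable. It can be avoided
for the ratio $1+\ln d+\epsilon$ of~\cite{BCS}. Theorem~\ref{thm:greedy} attains this
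ratio with migration factor $O(\log^2 d/\epsilon)$, in polynomial time for fixed $d$
and $\epsilon$.

\section{Dynamic Packing with Several Levels: A Framework}

\subsection{Preliminaries}

We work in the model of~\cite{BDGJK}. An instance $I$ of a minimization problem
$\Pi$ is a finite set of items $i$ with sizes $v_i\ge0$, and
$\Vol(I)=\sum_{i\in I}v_i$. A solution $S$ gives each item a position and has a
cost $\cost(S)\ge0$. The empty solution has cost $0$, and $\OPT(I)$ is the least
cost of a solution of $I$. A solution \emph{extends} $S$ if it contains all items
of $S$ in the same positions.

\begin{assumption}\label{ass}
Removing items from a solution leaves a solution of no larger cost. Moreover,
$\Pi$ is \emph{space related}, that is, $\Vol(I)\le\OPT(I)$ for all $I$.
\end{assumption}

In particular, $\OPT$ is monotone. The same properties underlie~\cite{BDGJK}, where
the condition on the cost is implicit in leaving departed items in place.

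In the dynamic problem, $I_0=\emptyset$, and $I_t$ arises from $I_{t-1}$ by the
arrival or departure of one item. An item that returns counts as a new item. After
each update, the algorithm outputs a solution of $I_t$. It is
\emph{$r$-competitive} if this solution always costs at most $r\OPT(I_t)+c$. The
constant $c$ may depend on the problem and on the parameters of the algorithm, but
not on the input. An item of $I_{t-1}\cap I_t$ \emph{migrates} at time $t$ if its
position changes. The algorithm has \emph{migration factor} $\mu$ if, at all times,
the total size of all migrations so far is at most $\mu$ times the total size of
all arrivals and departures so far.

\subsection{The Level Structure}

The first two ingredients are those of~\cite{BDGJK}.

\begin{definition}
An offline algorithm $\Aoff$ is a \emph{$\gamma$-approximation} if the cost
$\Aoff(J)$ of its solution is at most $\gamma\OPT(J)+\coff$ for all $J$. An online
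algorithm $\Aon$ is \emph{flexible with ratio $\beta$} if it can be started on any
solution $S$, extends the current solution whenever an item arrives, and has cost
at most $\cost(S)+\beta\Vol(J)+\con$ after receiving the set $J$. Here
$\coff,\con\ge0$ are constants.
\end{definition}

We may assume $1\le\gamma\le\beta$, since $\Aon$ is itself a $\beta$-approximation.
The third ingredient is needed only when we use more than one level.

\begin{definition}
The problem $\Pi$ is \emph{stackable} if, from solutions $S$ and $T$ of disjoint
instances, we can construct a solution $S\oplus T$ of their union that extends $S$
and costs at most $\cost(S)+\cost(T)$. If $S$ is empty, we take $S\oplus T=T$.
\end{definition}

We keep \emph{levels} $1,\dots,k$, pictured as a stack with level $k$ at the bottom.
Level $j$ has a set $J_j$ of items and a \emph{budget} $C_j\ge0$. Departed items stay
in their level, and $P_j\subseteq J_j$ denotes the items that are still present. Let
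$U_j=\Vol(P_j)$ and $W_j=\Vol(J_j)$. The subscript $\le j$ denotes a union or sum
over the levels $1,\dots,j$. We also store solutions $S_1,\dots,S_{k+1}$. The
solution $S_j$ packs $P_j\cup\dots\cup P_k$ and possibly some departed items, and
$S_{k+1}$ is empty. The output is $S_1$ without the departed items.

Initially all sets and solutions are empty, all budgets are $0$, and $\Aon$ is
started on $S_1$. To \emph{clear} a level is to set $J_j=\emptyset$ and $C_j=0$.
There are three operations.
\begin{itemize}
\item $\Insert(i)$: Add $i$ to $J_1$, let $\Aon$ extend $S_1$ by $i$, and add
$\beta v_i$ to $C_1$.
\item $\Repack(j)$: Let $T$ be the solution of $\Aoff$ for $P_{\le j}$. Replace each
of $S_1,\dots,S_j$ by $S_{j+1}\oplus T$. Set $J_j:=J_{\le j}$ and $C_j:=\cost(T)$,
clear the levels $1,\dots,j-1$, and restart $\Aon$ on $S_1$.
\item $\Promote(j)$, for $j<k$: Set $S_{j+1}:=S_j$, add $J_j$ to $J_{j+1}$, add
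$C_j+\con$ to $C_{j+1}$, and clear level $j$. If $j=1$, restart $\Aon$ on $S_1$.
\end{itemize}
These operations preserve the property that $S_j$ extends $S_{j+1}$. Hence only
$\Repack(j)$ causes migration, and it moves volume at most $U_{\le j}$. No operation
decreases the level of an item.

\begin{lemma}\label{lem:budget}
At all times, $\cost(S_1)\le C_1+\dots+C_k+\con$.
\end{lemma}
\begin{proof}
Suppose that the current run of $\Aon$ was started on $S$ and has received volume
$x$. We maintain the inequalities
\[
\cost(S)+\beta x\le C_1+\dots+C_k,\qquad
\cost(S_j)\le C_j+\dots+C_k\quad(j\ge2).
\]
The first implies the lemma by flexibility. $\Insert(i)$ adds $\beta v_i$ to both of
its sides. After $\Repack(j)$ we have $x=0$, and each of $S_1,\dots,S_j$ costs at most
$C_j+\cost(S_{j+1})$. Before $\Promote(j)$ we have
$\cost(S_j)\le C_j+\dots+C_k+\con$, and the right-hand side becomes the new value of
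$C_{j+1}+\dots+C_k$. Since a promotion decreases no sum $C_i+\dots+C_k$, it also
preserves all the inequalities.
\end{proof}

\subsection*{Deciding When to Repack}

We fix a base $B\ge1$ and \emph{prices} $\pi_j=\beta/B^j$ for $j=0,\dots,k$. Items
enter level $1$ at price $\pi_0$ per unit of volume. They are promoted from level $j$
once they are packed at a price below $\pi_j$.

The \emph{eager rule} has parameters $\sigma_j>0$. It repacks level $j$ whenever this
saves more than $\sigma_j$ per unit of moved volume. The savings then pay for the
migration, whether the opportunity was created by arrivals or by departures.

\begin{lstlisting}[caption={The eager rule, run at every update}]
if an item $i$ arrives then $\Insert(i)$;
for $j=1,\dots,k$ do
  if $\Aoff(P_{\le j})+\sigma_jU_{\le j}<C_j$ then $\Repack(j)$;
  if $j<k$ and $C_j+\con<\pi_jU_j$ then $\Promote(j)$;
\end{lstlisting}

The \emph{lazy rule} repacks only when the result can be promoted at once. It also
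uses \emph{resets}. A reset discards the whole structure, including the departed
items, and feeds the present items one by one to an empty structure under the lazy
rule. Only the final solution of a reset is output.

\begin{lstlisting}[caption={The lazy rule, run at every update}]
if an item $i$ arrives then $\Insert(i)$;
for $j=1,\dots,k-1$ do
  if $\Aoff(P_{\le j})+\con<\pi_jW_{\le j}$ then { $\Repack(j)$; $\Promote(j)$; }
if $W_{\le k}>3U_{\le k}$ then reset;
\end{lstlisting}

\begin{theorem}\label{thm:main}
Let $\Pi$ satisfy Assumption~\ref{ass}. Let $\Aoff$ be a $\gamma$-approximation and
let $\Aon$ be flexible with ratio $\beta\ge\gamma$. Then the dynamic version of $\Pi$
has algorithms with the following guarantees.
\begin{enumerate}[label=(\alph*)]
\item For every $\mu>0$: ratio $\gamma+\beta/\mu$ and migration factor $\mu$.
\item If $\Pi$ is stackable, for every integer $k\ge1$ and $0<\epsilon\le1$: ratio
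$(1+\epsilon)k\gamma$ and migration factor $12k(\beta/\gamma)^{1/k}/\epsilon$.
\item If $\Pi$ is stackable, for every integer $\mu\ge1$: ratio
$(\mu+3)\gamma(\beta/\gamma)^{1/(\mu+1)}$ and migration factor $\mu$.
\end{enumerate}
The number of calls to $\Aoff$, $\Aon$ and $\oplus$ at time $t$ is $O(1)$ in (a),
$O(k)$ in (b), and $O(\mu t)$ in (c).
\end{theorem}

\begin{proof}
The numbers of calls can be read off the listings. Fix a time $t$ and put
$G=\gamma\OPT(I_t)+\coff$. By Assumption~\ref{ass}, every $J\subseteq I_t$ satisfies
$\Aoff(J)\le G$ and $\gamma\Vol(J)\le G$.

For (a), we use the eager rule with $k=1$ and $\sigma_1=\beta/\mu$, which needs no
stacking. For (b), we use it with $B=\max\{2,(\beta/\gamma)^{1/k}\}$ and
$\sigma_j=\epsilon\pi_j/6$. For (c), we use the lazy rule with $k=\mu+1$ and
$B=(\beta/\gamma)^{1/k}$.

\emph{Migration factor in (a) and (b).} Let $A$ be the volume that has arrived up to
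time $t$. The budget $C_j$ grows only through $\Insert$ if $j=1$, and only through
$\Promote(j-1)$ otherwise. In both cases it grows by at most $\pi_{j-1}$ times the
volume that enters level $j$. Each item enters this level at most once, so the total
growth is at most $\pi_{j-1}A$. Every $\Repack(j)$ lowers $C_j$ by at least $\sigma_j$
times the volume it moves. Budgets start at $0$ and stay nonnegative, so the total
migration is at most
\[
A\sum_{j=1}^k\frac{\pi_{j-1}}{\sigma_j}.
\]
This equals $\mu A$ in (a). In (b) it equals $6kBA/\epsilon$, and
$B\le2(\beta/\gamma)^{1/k}$.

\emph{Competitiveness in (a) and (b).} After iteration $j$ of the loop at time $t$,
\begin{equation}\label{eq:stable}
C_j\le G+\sigma_jU_{\le j},\qquad\text{and}\qquad
\pi_jU_j\le C_j+\con\ \text{ if }j<k.
\end{equation}
Indeed, the first inequality holds if the first test fails, and also after a
repacking, which gives $C_j\le G$. The second holds if the second test fails. Both
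hold after a promotion, which clears level $j$. Each later iteration either leaves
the levels $1,\dots,j$ unchanged or clears all of them. So \eqref{eq:stable} holds for
all $j$ when the loop ends.

In (a) we obtain $C_1\le G+(\beta/\mu)\OPT(I_t)$, and Lemma~\ref{lem:budget} gives
the claim. In (b), let $C=\sum_jC_j$. We have $\pi_kU_k\le\gamma U_k\le G$. As $B\ge2$,
we also have $\sum_{j\ge i}\pi_j\le2\pi_i$. Summing \eqref{eq:stable} yields
\[
C\le kG+\frac\epsilon6\sum_{i=1}^kU_i\sum_{j=i}^k\pi_j
 \le kG+\frac\epsilon3\sum_{i=1}^k\pi_iU_i
 \le kG+\frac\epsilon3\,(C+k\con+G).
\]
Since $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$ for $\epsilon\le1$, it follows that
$C\le(1+\epsilon)kG+k\con/2$. Again Lemma~\ref{lem:budget} gives the claim.

\emph{Migration factor in (c).} Outside resets, every move of an item increases its
level. So an item moves at most $k-1=\mu$ times before the next reset. The moves that
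precede the first reset after its arrival are charged to this arrival. Now consider a
reset at which the present items have volume $V$. The reset itself and the later
moves of these items before the next reset cost at most $(1+\mu)V\le2\mu V$. The volume
that has departed since the previous reset, or since time $0$, is
$W_{\le k}-V>2V$. We charge the cost to these departures. Every update is thus charged
at most $\mu$ times its size.

\emph{Competitiveness in (c).} We maintain $C_j\le\pi_{j-1}W_j$ for all $j$. This is
clear for insertions and departures. The pair $\Repack(j)$, $\Promote(j)$ clears the
levels $1,\dots,j$, adds $W_{\le j}$ to $W_{j+1}$, and adds less than $\pi_jW_{\le j}$ to
$C_{j+1}$.

After iteration $j$ of the loop we have $\pi_jW_{\le j}\le G+\con$, and later
iterations do not increase $W_{\le j}$. This also applies to the last loop of a reset.
Hence $C_j\le B\pi_jW_j\le B(G+\con)$ for $j<k$. The reset condition ensures
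$W_k\le3\Vol(I_t)$, and $\pi_{k-1}=B\gamma$, so $C_k\le3BG$. By Lemma~\ref{lem:budget},
the cost is at most $(k+2)BG+kB\con$, and $k+2=\mu+3$.
\end{proof}

\section{Strip Packing and Bin Packing}

In these problems, axis-parallel boxes with side lengths at most $1$ are packed
without overlap. Either they go into a strip with unit base, whose used height is the
cost, or they go into unit cubes, whose number is the cost. The size of a box is its
volume. Theorem~\ref{thm:main} asks for
\begin{enumerate}[label=\roman*)]
\item Assumption~\ref{ass} and stackability,
\item a flexible online algorithm, and
\item an offline approximation algorithm.
\end{enumerate}

\begin{remark}
Strip Packing and Bin Packing satisfy i) in every dimension. To form $S\oplus T$, we
shift $T$ upwards by the height of $S$, or we put $T$ into bins that $S$ does not use.
\end{remark}

The gain is largest when $\beta$ is large. For $d$-dimensional hypercubes,
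\cite{BDGJK} gives flexible algorithms with $\beta=2^{2d}/(2^d-1)\le2^{d+1}$ for bins
and $\beta=2^d$ for the strip. For fixed $d$, there are polynomial-time asymptotic
$(1+\epsilon)$-approximations by Bansal et al.~\cite{BCKS} for bins and by
Harren~\cite{Harren} for the strip. Theorem~\ref{thm:main} therefore gives the following.

\begin{theorem}
Fix integers $d\ge2$ and $k,\mu\ge1$, and let $0<\epsilon\le1$. Dynamic $d$-dimensional
Hypercube Packing and Hypercube Strip Packing have polynomial-time algorithms with
ratio $(1+\epsilon)k$ and migration factor $O(k2^{d/k}/\epsilon)$, and with ratio
$O(\mu2^{d/(\mu+1)})$ and migration factor $\mu$. The hidden constants are absolute.
\end{theorem}

For example, migration factor $d$ gives ratio $O(d)$. To get this ratio from
\eqref{eq:old}, one needs migration factor $\Omega(2^d/d)$.

\section{Vector Packing}

Let $d\ge2$. An item is now a rational vector $w\in[0,1]^d$ of size $\|w\|_1/d$, and its
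position is the name of its bin. The vectors in a bin must sum to at most $1$ in every
coordinate, and the cost is the number of nonempty bins. We write
$\|J\|_1=\sum_{w\in J}\|w\|_1=d\Vol(J)$.

\begin{remark}\label{rem:vp}
Vector Packing satisfies Assumption~\ref{ass} and is stackable. As shown
in~\cite{BDGJK}, First Fit on fresh bins is flexible with ratio $2d$. Indeed, two
consecutive bins together have $1$-norm more than $1$, so a set $J$ occupies at most
$2\|J\|_1+1$ bins.
\end{remark}

Theorem~\ref{thm:main} thus applies with $\beta=2d$. We may take $\gamma=1$ if running
time is unrestricted, and $\gamma=O(\log d)$ in polynomial time for fixed $d$~\cite{CK}.
The latter gives ratio $O(\log^2d)$ with migration factor $O(\log d)$.

\subsection{Keeping the Offline Ratio}\label{sec:greedy}

In the last bound, each of $\log d$ levels pays the full approximation ratio. We now let
the levels share one run of a greedy algorithm, so that each pays only for its part.
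Fix $\lambda\le1/14$ such that $1/\lambda$ is an integer. In this subsection, $c^*$ is a
sufficiently large constant depending only on $d$ and $\lambda$, and running times are
for fixed $d$ and $\lambda$.

\begin{definition}
A \emph{weighting} is either the function $y(w)=\|w\|_1$ or a function
$y(w)=\phi(\|w\|_\infty)$, where $\phi\colon[0,1]\to\lambda^2\mathbb Z_{\ge0}$ is
nondecreasing, vanishes on $[0,\lambda)$, and satisfies $\sum_i\phi(x_i)\le1$ whenever
$\sum_ix_i\le1$. Let $y(J)=\sum_{w\in J}y(w)$, and let $f(J)$ be the maximum of $y(J)$
over all weightings.
\end{definition}

The function $f$ is monotone and subadditive.

\begin{lemma}\label{lem:f}
For every instance $J$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\|J\|_1\le f(J)\le2\|J\|_1$ and $f(J)\le d\OPT(J)$.
\item The set $\mathcal Y_J$ of restrictions of weightings to $J$ has at most
$1+(1+f(J)/\lambda)^{1/\lambda^2}$ elements and can be listed in polynomial time.
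\item $J$ can be packed into $(1+2\lambda)f(J)+c^*$ bins in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first claim follows from $\phi(x)\le1/\lfloor1/x\rfloor\le2x$ for $x>0$. For the
second, group the vectors of a bin by a coordinate in which they are largest. The
$\infty$-norms in each group sum to at most $1$. So every weighting gives the bin weight
at most $d$.

(ii) Call $w$ \emph{big} if $\|w\|_\infty\ge\lambda$. There are $n\le f(J)/\lambda$ big
items. Let $X$ be the set of their $\infty$-norms. On $X$, a function $\phi$ is described
by $1/\lambda^2$ thresholds, each with at most $n+1$ choices. Conversely, consider a
nondecreasing function $X\to\lambda^2\mathbb Z_{\ge0}$ that satisfies the required
inequality for all multisets over $X$ of sum at most $1$. It extends to a valid $\phi$:
give $x$ the value of the largest element of $X\cap[0,x]$, or $0$ if there is none. These
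multisets have at most $1/\lambda$ elements, so we can test all of them.

(iii) Regard the $\infty$-norms as a one-dimensional Bin Packing instance. Every packing
of it is feasible for the vectors. Let $z$ be the value of the configuration LP for the
big items. An optimal dual solution assigns values to $X$ such that every multiset of sum
at most $1$ has value at most $1$. Replacing the value of each $x$ by the largest value on
$X\cap[0,x]$ keeps it feasible. Rounding down to multiples of $\lambda^2$ then gives a
weighting. Hence $z\le f(J)+\lambda^2n\le(1+\lambda)f(J)$. The algorithm of Karmarkar and
Karp~\cite{KK} packs the big items into $z+O(\log^2(n+2))\le(1+2\lambda)f(J)+c^*$ bins.
Add the other items by one-dimensional First Fit. If this opens a bin, then all bins but
one have load at least $1-\lambda$, so there are at most $(1+2\lambda)\|J\|_1+1$ bins.
\end{proof}

The guarantee in the next lemma stays valid after departures, even if they reduce the
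optimum drastically.

\begin{lemma}\label{lem:peel}
Let $u\ge0$, $1\le\theta\le3$ and $f(J)\le\theta u$. In polynomial time we can pack a part
of $J$ such that the remainder $R$ has $f(R)\le u$ and, for every $D\subseteq J$ with
$f(D)\le4\lambda u$, the number of bins used is at most
\[
\frac{\ln(\theta+\lambda)}{1-7\lambda}\,\OPT(J\setminus D)+c^*.
\]
\end{lemma}
\begin{proof}
Let $\eta=\lambda/d$. By Lemma~\ref{lem:f}(ii), there is a constant $u^*=u^*(d,\lambda)>0$
such that $\ln|\mathcal Y_J|\le\eta\lambda u$ whenever $u\ge u^*$. If $u<u^*$, First Fit
packs all of $J$ into $6u^*+1$ bins. Otherwise, define for $R\subseteq J$
\[
F(R)=\frac1\eta\ln\sum_{y\in\mathcal Y_J}e^{\eta y(R)},\qquad
p_y=e^{\eta(y(R)-F(R))},\qquad \bar y=\sum_{y\in\mathcal Y_J}p_y\,y.
\]
The $p_y$ form a probability distribution with entropy $\eta(F(R)-\bar y(R))$, and this
entropy is at most $\ln|\mathcal Y_J|$. Therefore
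\begin{equation}\label{eq:soft}
\bar y(R)\le f(R)\le F(R)\le\bar y(R)+\lambda u.
\end{equation}
Start with $R=J$. While $f(R)>u$, find a set $K\subseteq R$ that fits into one bin and has at
least $1-\lambda$ times the largest possible weight $\bar y(K)$. Pack it into a new bin and
remove it from $R$. Such a set is found by the polynomial-time approximation scheme for
$d$-dimensional Knapsack~\cite{FC}, for which it suffices to know $\bar y$ up to a small
relative error.

We have $\eta y(K)\le\lambda$ for all $y$, and $e^{-x}\le1-(1-\lambda)x$ on $[0,\lambda]$. Thus
\[
F(R\setminus K)-F(R)=\frac1\eta\ln\sum_yp_ye^{-\eta y(K)}\le-(1-\lambda)\bar y(K).
\]
By \eqref{eq:soft} and $F(R)>u$, we have
$\bar y(R\setminus D)\ge F(R)-5\lambda u\ge(1-5\lambda)F(R)>0$. The set $R\setminus D$ fits into
$z=\OPT(J\setminus D)$ bins, so $\bar y(K)\ge(1-\lambda)(1-5\lambda)F(R)/z$. Each iteration
therefore multiplies $F(R)$ by at most $e^{-(1-7\lambda)/z}$. Initially
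$F(R)\le(\theta+\lambda)u$, and before the last iteration $F(R)>u$. This bounds the number of
iterations as claimed.
\end{proof}

\begin{theorem}\label{thm:greedy}
For all fixed $d\ge2$ and $0<\epsilon\le1$, dynamic $d$-dimensional Vector Packing has a
deterministic polynomial-time algorithm with ratio $(1+\epsilon)(1+\ln d)$ and migration factor
$O(\log d/\epsilon)$. In particular, ratio $1+\ln d+\epsilon$ is achieved with migration factor
$O(\log^2d/\epsilon)$. The hidden constants are absolute.
\end{theorem}
\begin{proof}
Let $m=\lceil\log_2d\rceil$ and $\rho=d^{1/m}\in(1,2]$. We keep \emph{stages} $1,\dots,m+1$ in
separate bins. Whenever stage $1$ is built, at time $\tau$ say, it receives $I_\tau$, and we set
$u_j=f(I_\tau)/\rho^j$ for $j=0,\dots,m$. A stage $j\le m$ is built by applying
Lemma~\ref{lem:peel} with $u=u_j$ and passing the remainder to stage $j+1$. Stage $m+1$ is built
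by Lemma~\ref{lem:f}(iii). Arriving items join stage $m+1$ and are packed by First Fit into
additional bins, ignoring departures.

Each stage $j$ counts the total $1$-norm of the updates since it was last built. It
\emph{expires} when this counter exceeds $\lambda u_{j-1}$. After each update we take the
smallest expired $j$, if any, and rebuild the stages $j,\dots,m+1$ from their present items. At
time $0$, all stages are built from the empty instance.

The set $J$ that stage $j$ receives when it is built satisfies
\begin{equation}\label{eq:input}
f(J)\le(1+4\lambda)u_{j-1}.
\end{equation}
This is clear for $j=1$. For $j\ge2$, every item of $J$ belongs to the last remainder of stage
$j-1$ or has arrived since. As stage $j-1$ is not expired, $f(J)\le u_{j-1}+2\lambda u_{j-2}$,
which gives \eqref{eq:input}. So Lemma~\ref{lem:peel} applies with $\theta=(1+4\lambda)\rho\le3$.

\emph{Migration factor.} By \eqref{eq:input}, a rebuild that starts at stage $j\ge2$ moves
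$1$-norm at most $(1+4\lambda)u_{j-1}$. For $j=1$, only items present before the current update
can migrate. Their $1$-norm is at most $(1+\lambda)u_0$, with the old value of $u_0$. We charge
the rebuild to the counter of stage $j$, which exceeds $\lambda u_{j-1}$ and is then set to $0$.
Every update enters $m+1$ counters, so the migration factor is at most
$(m+1)(1+4\lambda)/\lambda$.

\emph{Competitiveness.} After the update at time $t$, no stage is expired. Let $j\le m$, let $J$
be the set that stage $j$ last received, and let $D=J\setminus I_t$. Then
$f(D)\le2\lambda u_{j-1}\le4\lambda u_j$. Moreover, $\ln(\theta+\lambda)\le\ln\rho+5\lambda$. By
Lemma~\ref{lem:peel}, the stages $1,\dots,m$ use at most
\[
\frac{\ln d+5\lambda m}{1-7\lambda}\,\OPT(I_t)+mc^*
\]
bins. Stage $m+1$ uses at most $(1+2\lambda)(1+4\lambda)u_m+c^*$ bins for the items it was built
from, and at most $2\lambda u_m+1$ bins for later arrivals. Finally,
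$u_0\le f(I_t)+2\lambda u_0$ and $f(I_t)\le d\OPT(I_t)$ give
$u_m=u_0/d\le\OPT(I_t)/(1-2\lambda)$. The ratio is thus $(1+O(\lambda))(1+\ln d)$, and we choose
$\lambda=\Theta(\epsilon)$. For the second statement, replace $\epsilon$ by $\epsilon/(1+\ln d)$.
\end{proof}

For comparison, \eqref{eq:old} reaches ratio $1+\ln d+\epsilon$ from the algorithm of~\cite{BCS}
with migration factor $\Theta(d\log d/\epsilon)$.

\section{Lower Bounds for Vector Packing}

The bounds in this section do not restrict the running time. They also hold for randomized
algorithms whose two guarantees hold in expectation on every fixed input. Such guarantees remain
true for a random input that is independent of the algorithm. Each construction has a
multiplicity $N$, which tends to infinity and so makes the additive constant $c$ irrelevant.

\subsection{Ratios Close to One}

We first show that the term $\beta/\mu$ in Theorem~\ref{thm:main}(a) has the right order in both
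parameters.

\begin{theorem}\label{thm:lb-eps}
For $d\ge2$ and $0<\epsilon\le1/100$, every $(1+\epsilon)$-competitive algorithm for dynamic
$d$-dimensional Vector Packing has migration factor $\Omega(d/\epsilon)$.
\end{theorem}
\begin{proof}
We may assume that $\epsilon$ is rational. Let $\eta=16\epsilon<1/6$. Insert $2N$ copies of each of
the \emph{heavy} vectors
\[
a=(\tfrac12,\tfrac12-\eta,\tfrac12,\dots,\tfrac12),\qquad
b=(\tfrac12-\eta,\tfrac12,\tfrac12,\dots,\tfrac12).
\]
A bin holds at most two heavy items. Call it \emph{mixed} if it holds an $a$ and a $b$. We use two
sets of \emph{light} items, which vanish outside the first two coordinates. The set $X$ has $2N$
copies of $(\eta,\eta)$. The set $Y$ has $N$ copies of each of $(2\eta,0)$ and $(0,2\eta)$. The
input alternates between having $X$ and having $Y$ present. In both states the optimum is $2N$.

A packing with $2N+z$ bins has at most $2z$ bins with fewer than two heavy items. These hold at
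most $2z/\eta$ light items. As $\E z\le2\epsilon N+c$, this is at most $N/2$ in expectation for large
$N$. A bin with two heavy items holds at most one light item. That item can be from $X$ only if the
bin is mixed, and from $Y$ only if it is not. Hence the expected number of mixed bins is at least
$3N/2$ in state $X$ and at most $N/2$ in state $Y$.

A migration affects two bins. Each switch thus moves at least $N/2$ heavy items in expectation, of
total size at least $N/6$. Its updates have total size $8\eta N/d$. Letting the number of switches
grow gives $\mu\ge d/(48\eta)$.
\end{proof}

\subsection{Constant Ratio}

The remaining two bounds encode graphs. Let $V$ be a set of $n\le d-1$ \emph{vertices}. Each vertex
has its own coordinate, and one further coordinate is \emph{spare}. An item with vertex $v$ and
\emph{conflict set} $F\subseteq V\setminus\{v\}$ has entry $1$ at $v$, entry $1/n^2$ at each vertex of
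$F$, entry $(n-|F|)/n^2$ in the spare coordinate, and $0$ elsewhere. Two items \emph{conflict} if they
have the same vertex, or if the vertex of one lies in the conflict set of the other.

\begin{remark}
A set of such items fits into a bin if and only if no two of them conflict. Indeed, a conflict overloads
a coordinate. Without conflicts there are at most $n$ items, each entry $1$ is alone in its coordinate,
and all other entries are at most $1/n$. All items have $1$-norm $1+1/n$, so we can count migrations and
updates instead of adding their sizes.
\end{remark}

\begin{theorem}\label{thm:lb-ratio}
Let $k\ge1$ be an integer and $0<\delta\le1$. Put $q=\lceil(2k(k+1)/\delta)^2\rceil$ and
$s=\lfloor(d/(2q))^{1/k}\rfloor$. Every $(k+1-\delta)$-competitive algorithm for dynamic $d$-dimensional
Vector Packing has migration factor
\[
\mu\ge\frac{\delta s}{8k(k+1)}-1.
\]
For fixed $k$ and $\delta$, this is $\Omega(d^{1/k})$.
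\end{theorem}
\begin{proof}
We may assume $s\ge2$. Take the complete $s$-ary tree with depths $0,\dots,k$. The vertices are the pairs
$(u,a)$ of a node $u$ and an element $a\in\mathbb Z_q$. There are fewer than $2qs^k\le d$ of them. Every
tree edge has a label in $\mathbb Z_q$, initially $0$. For a node $w$ in the subtree of $u$, including
$w=u$, let $\ell(u,w)$ be the sum of the labels on the path from $u$ to $w$.

To \emph{insert layer $h$}, we first draw new independent uniform labels for all edges between depths $h$
and $h+1$. Then we insert $N$ items for every vertex $(u,a)$ with $u$ at depth $h$, with conflict set
\[
\{(w,b): w\text{ is in the subtree of }u,\ b\ne a+\ell(u,w)\}.
\]
The input consists of the rounds $t=0,\dots,T-1$, where $T=s^k$. In round $t$, let $h\le k$ be maximal such
that $s^h$ divides $t$. We remove all present items of the layers $0,\dots,h$, and then insert the layers
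$h,h-1,\dots,0$ in this order.

The labels below a node do not change while its items are present. Give $(w,b)$ the color
$b-\ell(\mathrm{root},w)$. Items of distinct vertices with the same color do not conflict, so
$\OPT\le qN$ at all times. With $r=k+1-\delta$, the expected number of bins is thus always at most
$\Lambda=rqN+c$. Layer $h$ has $s^hqN$ items and is inserted $s^{k-h}$ times. So the total number $M$ of
migrations satisfies
\begin{equation}\label{eq:moves}
\E M\le2(k+1)\mu TqN.
\end{equation}

At the end of a round, let $Z_u$ be the set of bins that hold an item of node $u$. Let $Y_u$ be the set of bins
that hold an item of the subtree of $u$. The items of $u$ conflict pairwise, so $|Z_u|=qN$. For each child $w$
of $u$ we get $|Y_u|\ge|Y_w|+qN-|Z_u\cap Y_w|$. Let $\Omega_h$ be the sum of $|Z_u\cap Y_w|$ over all nodes $u$
at depth $h$ and their children $w$. Summing along a root-leaf path and averaging over all such paths gives
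\begin{equation}\label{eq:path}
|Y_{\mathrm{root}}|\ge(k+1)qN-\sum_{h=0}^{k-1}\frac{\Omega_h}{s^{h+1}}.
\end{equation}

For $h<k$, an \emph{$h$-period} starts just before an insertion of layer $h$ and lasts until $s^h$ rounds have
ended. The $h$-periods are disjoint, and the end of every round lies in one of them. No item of a deeper layer
arrives or departs during an $h$-period.

\begin{claim}\label{claim:overlap}
Let $M_P$ be the number of migrations in an $h$-period $P$. At the end of each round in $P$,
\[
\E\,\Omega_h\le2\E M_P+s^hqN+s^{h+1}\Lambda/\sqrt q.
\]
\end{claim}
\begin{proof}
Condition on everything that happened before $P$. Let $u$ be a node at depth $h$, let $w$ be a child of $u$, and
let $x$ be a bin. If $x$ holds an item of the subtree of $w$ at the start of $P$, fix one such item as the
\emph{witness} of $(x,w)$. If its vertex is $(w',b)$, call $b-\ell(u,w')$ the \emph{value} of $(x,w)$, computed
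with the new labels. The only new label in this expression is that of the edge $uw$. So for fixed $x$, the values
of different children are independent and uniform.

Let $K_{x,u}$ be the number of ordered pairs of distinct children of $u$ that have witnesses in $x$ with equal
values. Its conditional expectation is at most $s^2/q$, so that of $\sqrt{K_{x,u}}$ is at most $s/\sqrt q$. It is
$0$ if $x$ is empty at the start of $P$. Removing the conditioning gives
$\E\sum_x\sqrt{K_{x,u}}\le s\Lambda/\sqrt q$. If $L$ children share a value, then $L(L-1)\le K_{x,u}$ and hence
$L\le1+\sqrt{K_{x,u}}$.

Call $(x,w)$ \emph{touched} if an item of the subtree of $w$ enters or leaves $x$ during $P$. At most $2M_P$ pairs
are touched. At the end of a round in $P$, let $x\in Z_u$ hold an item of the vertex $(u,a)$. If $x\in Y_w$ and
$(x,w)$ is untouched, then $(x,w)$ has a witness that is still in $x$. The two items do not conflict, so the value
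of $(x,w)$ is $a$. Therefore
\[
\Omega_h\le2M_P+\sum_{u\text{ at depth }h}\ \sum_{x\in Z_u}\bigl(1+\sqrt{K_{x,u}}\bigr)
\le2M_P+s^hqN+\sum_{u\text{ at depth }h}\ \sum_x\sqrt{K_{x,u}}.
\]
Taking expectations proves the claim.
\end{proof}

Average \eqref{eq:path} over the $T$ rounds and apply Claim~\ref{claim:overlap}. Each $h$-period is counted $s^h$
times, so
\[
\Lambda\ge(k+1)qN-k\Bigl(\frac{2\E M}{Ts}+\frac{qN}s+\frac\Lambda{\sqrt q}\Bigr).
\]
We insert \eqref{eq:moves}, divide by $qN$ and let $N\to\infty$. This gives
\[
\delta\le\frac{k\,(4(k+1)\mu+1)}s+\frac{kr}{\sqrt q}.
\]
The last term is at most $\delta/2$ by the choice of $q$, and the theorem follows.
\end{proof}

Take $\delta=1$ and note that $(2q)^{1/k}$ is then bounded by an absolute constant. It follows that a migration
factor polylogarithmic in $d$ forces ratio $\Omega(\log d/\log\log d)$. Among algorithms with such a migration
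factor, the ratio in Theorem~\ref{thm:greedy} is thus optimal up to a factor $O(\log\log d)$.

\subsection{Constant Migration Factor}

We finally show that an algorithm with few bins must move almost every item once on each of $k$ time scales.

\begin{theorem}\label{thm:lb-mig}
Fix an integer $k\ge1$ and $0<\delta\le1$. Every algorithm for $d$-dimensional Vector Packing with migration factor
$k-\delta$ has ratio $\Omega(d^{1/k}/\log^{2k+1}d)$, even if no item departs.
\end{theorem}
\begin{proof}
Let $s=\lfloor(d-1)^{1/k}\rfloor$ and $n=s^k$. For $j=0,\dots,k$, split the vertices $1,\dots,n$ into intervals of
length $s^j$, called \emph{$j$-blocks}. Let $h=\lceil\log_2d\rceil$, and let $p$ be the least prime with
$p\ge16k^2h/\delta^2$. Then $p=O(\log d)$ and $p^h\ge n$. The points of $\mathbb F_p^2$ serve as colors. Give each
vertex $v$ its own polynomial of degree less than $h$ over $\mathbb F_p$, and let
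$\Gamma_v\subseteq\mathbb F_p^2$ be its graph. Then $|\Gamma_v|=p$, and any $h$ distinct colors lie together in at
most one set $\Gamma_v$.

Draw colors $\chi_1(v),\dots,\chi_k(v)\in\Gamma_v$ uniformly, independently for all $v$ and all indices. In round
$v=1,\dots,n$ we insert $N$ items with vertex $v$. Their conflict set consists of the vertices $u<v$ with
$\chi_j(u)\notin\Gamma_v$, where $j$ is minimal such that $u$ and $v$ lie in the same $j$-block. Items of distinct
vertices with the same tuple of $k$ colors do not conflict. Hence $\OPT\le p^{2k}N$, and an $r$-competitive algorithm
always uses at most $\Lambda=rp^{2k}N+c$ bins in expectation. Note that $\chi_j(u)$ does not influence the input until
the $(j-1)$-block of $u$ has ended.

For an item $i$, let $x_j(i)$ be its bin at the end of the $j$-block of its vertex. For $j\ge1$, call $i$
\emph{$j$-stationary} if $x_{j-1}(i)=x_j(i)$. Each $j$ for which $i$ is not $j$-stationary accounts for a different
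migration of $i$.

\begin{claim}\label{claim:stationary}
In every $j$-block with $j\ge1$, the expected fraction of $j$-stationary items is at most
$2\sqrt{h/p}+(h+1)\Lambda/(sN)$.
\end{claim}
\begin{proof}
We call the $(j-1)$-blocks inside the given block \emph{sub-blocks}, and by the color of $v$ we mean $\chi_j(v)$. For a
bin $x$, let $V_x$ be the set of vertices of the block that have an item $i$ with $x_{j-1}(i)=x$. Each vertex lies in
exactly $N$ of these sets, since its items conflict with each other.

Let $L=\sqrt{ph}$. Call $v\in V_x$ \emph{popular in $x$} if more than $|\{u\in V_x:u<v\}|/L$ of the vertices $u\in V_x$
with $u<v$ have the color of $v$. Fix all random choices except $\chi_j(v)$, including those of the algorithm. This
determines all sets $V_x\cap\{1,\dots,v\}$, because they are known when the sub-block of $v$ ends. At most $L$ colors
would then make $v$ popular in a given $x$. So the numbers $n_x$ of vertices popular in $x$ satisfy
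$\E\sum_xn_x\le s^jNL/p$. Moreover, $V_x$ has at most $|V_x|/L+1$ unpopular vertices of any one color, as we see by
considering the last of them.

Let $Q_x\subseteq V_x$ consist of the vertices whose item in $x$ is $j$-stationary. These items share the bin $x$ at the
end of the block. So if $u<v$ are vertices of $Q_x$ in different sub-blocks, then $\chi_j(u)\in\Gamma_v$. Consider the
first sub-block by whose end $Q_x$ has shown $h$ distinct colors. It contains at most $s^{j-1}$ vertices of $Q_x$. At most
one vertex $v\in Q_x$ comes after it, since $\Gamma_v$ must contain these $h$ colors. The vertices of $Q_x$ before it have
at most $h-1$ colors. If there is no such sub-block, all of $Q_x$ has at most $h-1$ colors. In both cases,
\[
|Q_x|\le n_x+(h-1)\Bigl(\frac{|V_x|}L+1\Bigr)+s^{j-1}+1\le n_x+\frac{h|V_x|}L+(h+1)s^{j-1}.
\]
We sum over the bins in use at the end of the block, which include all $x$ with $Q_x\ne\emptyset$. The expected number of
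$j$-stationary items is then at most $s^jN(L/p+h/L)+(h+1)s^{j-1}\Lambda$. Dividing by $s^jN$ proves the claim.
\end{proof}

We have $2\sqrt{h/p}\le\delta/(2k)$. By Claim~\ref{claim:stationary}, the expected average number of migrations per item is
at least $k-\delta/2-k(h+1)\Lambda/(sN)$. It is also at most $k-\delta$. Letting $N\to\infty$ gives
\[
r\ge\frac{\delta s}{2k(h+1)p^{2k}}=\Omega\bigl(d^{1/k}/\log^{2k+1}d\bigr).\qedhere
\]
\end{proof}

Together with Theorem~\ref{thm:main}, the three bounds determine both ends of the trade-off.

\begin{corollary}
For dynamic $d$-dimensional Vector Packing with unrestricted running time, the following hold as $d\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item For $0<\epsilon\le1/100$, the optimal migration factor for ratio $1+\epsilon$ is $\Theta(d/\epsilon)$.
\item For every fixed non-integer $r>1$, the optimal migration factor for ratio $r$ is $\Theta(d^{1/\lfloor r\rfloor})$.
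\item For every fixed $\mu>0$, the optimal ratio for migration factor $\mu$ is $d^{1/(\lfloor\mu\rfloor+1)}$ up to factors
polylogarithmic in $d$. Up to such factors, it is attained in polynomial time for each fixed $d$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the upper bounds, apply Theorem~\ref{thm:main} with $\beta=2d$ and $\gamma=1$. Use part (a) for (i), and part (b) with
$k=\lfloor r\rfloor$ and $\epsilon=r/k-1$ for (ii). For (iii), use part (a) if $\mu<1$, and part (c) with $\lfloor\mu\rfloor$
otherwise. Taking $\gamma=O(\log d)$ instead gives polynomial time. The lower bounds are Theorem~\ref{thm:lb-eps},
Theorem~\ref{thm:lb-ratio} with $k=\lfloor r\rfloor$ and $\delta=k+1-r$, and Theorem~\ref{thm:lb-mig} with
$k=\lfloor\mu\rfloor+1$ and $\delta=k-\mu$.
\end{proof}

\end{document}
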